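# Revised Sequences Stay Natural: A Short Proof via the Joint Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the likelihood guarantee of Mueller, Gifford & Jaakkola (2017) for sequences revised in the latent space of a variational autoencoder. The joint density of the revision and its latent code lies below the prior, which locates the code, and above a cone, whose volume bounds the likelihood. This argument needs no auxiliary lemma or tail inequality, discards one assumption, and improves the constant. One correction is unavoidable. The original theorem requires a Lipschitz decoder only on a ball that can be too small, and it is false as printed. We supply an explicit radius that suffices and show that, in general, it cannot be reduced by 3. The printed theorem follows verbatim whenever the conclusion of its supporting lemma is true.

## Introduction

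A discrete sequence $x_0$ can be revised by encoding it as a vector, moving this vector to a point $z^*\in\mathbb R^d$ with a better predicted outcome, and decoding a new sequence $x^*$. The danger is that $x^*$ may be nonsense. Mueller et al. (2017) address this by bounding its probability $p_X(x^*)$ from below. Their central result, Theorem 2, asserts that if the decoder is $L$-Lipschitz on a ball of radius $R+1$, then with probability at least $1-\delta$:

$$p_X(x^*)\ \ge\ \frac{Ce^{-R}}{L^d}\,\big[\gamma\alpha\,p_X(x_0)\big]^{d+1},\qquad C=V_d\,\frac{(d+1)^d}{(d+2)^{d+1}} \tag{1}$$

Here $V_d=\pi^{d/2}/\Gamma(\frac d2+1)$ is the volume of the unit ball, $\alpha$ limits the latent search, and $\gamma$ measures the accuracy of the encoder.

The original proof has two stages. Its Lemma 1 locates $z^*$ using an ellipsoid estimate, a comparison of the average encoding distribution with the prior, and a $\chi^2$ tail bound. The second stage controls ratios of Gaussian densities over a small ball and then tunes the radius of that ball. We replace both stages by one chain of inequalities and the volume of a cone.

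The ellipsoid estimate contains an error that invalidates both the lemma and the theorem as printed. We therefore prove a stronger inequality than (1), with the same confidence and exponent, at a corrected radius. For completeness, we also treat the two companion theorems of Mueller et al., keeping their numbering.

## Related Work

Optimization over autoencoder representations has been applied to molecules (Gómez-Bombarelli et al., 2016) and to text style (Liu et al., 2019). Notin et al. (2021) and Ronen et al. (2024) design scores that steer such searches away from invalid decodings. We know of no proof of (1) besides the one in the supplement of Mueller et al. (2017), and of no earlier correction.

Two ingredients of our proof are borrowed. The comparison of $x^*$ with $x_0$ through Bayes' rule is due to Mueller et al., who also integrate near $z^*$ and remark that Lipschitz posteriors are bounded. Placing a cone under a Lipschitz function is a classical device. It gives an elementary case of the Gagliardo–Nirenberg inequalities (Nirenberg, 1959), and the resulting boundedness of smooth densities is standard in statistics (see Turner et al., 2020, Appendix A). Our contribution is to apply this device to the joint density, and to observe that the same Bayes comparison also locates $z^*$.

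## Methods

Let $\mathcal X$ be a finite or countable set of sequences. The prior $p_Z=N(0,\mathbf I)$ on $\mathbb R^d$ and a decoder $p_D(x\mid z)$ determine the marginal and the posterior:

$$p_X(x)=\int p_D(x\mid z)\,p_Z(z)\,\mathrm dz,\qquad p(z\mid x)=\frac{p_D(x\mid z)\,p_Z(z)}{p_X(x)}$$

The encoder $q_E(z\mid x)$ is a Gaussian density with mean $E(x)$ and diagonal covariance $\Sigma_{z|x}\preceq\mathbf I$. A continuous function $F(z)$ predicts the outcome $Y$. We study the following procedure of Mueller et al., with ties broken by any fixed rule.

> **REVISE**, applied to $x_0$ with threshold $\alpha$
> 1. Form the region $\mathcal C_{x_0}=\{z: q_E(z\mid x_0)\ge\alpha\}$.
> 2. Let $z^*$ maximize $F$ over $\mathcal C_{x_0}$.
> 3. Output $x^*=D(z^*)$, where $D(z)=\operatorname{argmax}_x p_D(x\mid z)$.

We write $a=(2\pi)^{d/2}\alpha$ and take $0<a\le1$, as the original radius requires. The closed ball of radius $R$ about the origin is $B_R$. Probabilities refer to $x_0\sim p_X$ unless another variable is named, and $\delta\in(0,1)$ is fixed.

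## Theoretical Properties of Revision

All proofs appear in §S1. We begin with the first two assumptions of Mueller et al., leaving the radius $R\ge0$ free.

**(A1)** For some $0<\gamma\le1$:

i. $\Pr(x_0\in\mathcal G)\ge1-\delta/2$, where $\mathcal G$ is the set of $x$ with $p_X(x)>0$ and $p(z\mid x)\ge\gamma\,q_E(z\mid x)$ for all $z\in\mathcal C_x$.

ii. $\Pr(Z\notin B_{R/2})\ge\gamma\Pr(\widetilde Z\notin B_{R/2})$, where $Z\sim p_Z$ and $\widetilde Z\sim q_Z=\sum_x p_X(x)\,q_E(\cdot\mid x)$.

**(A2)** $\Pr\big(p(z^*\mid x^*)\le\eta\big)\ge1-\delta/2$.

None of our guarantees uses (A1.ii).

**Theorem 1** (Mueller et al.)**.** *Under (A1.i) and (A2), $p_X(x^*)\ge\frac{\gamma\alpha}{\eta}\,p_X(x_0)$ with probability at least $1-\delta$.*

The main theorem replaces (A2) by regularity of the decoder.

**(A3)** For some $L\ge1$, every function $p_D(x\mid\cdot)$ is $L$-Lipschitz on $B_{R+1}$.

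Choose $0<\tau\le1$ with $\Pr(p_X(x_0)<\tau)\le\delta/2$. Such a $\tau$ always exists because $\mathcal X$ is countable, and $\tau=\delta/(2|\mathcal X|)$ works when $\mathcal X$ is finite. Define:

$$R_*=\sqrt{-2\log(a\gamma\tau)} \tag{2}$$

**Theorem 2.** *Assume (A1.i) and (A3).*

*(a) Every $x_0\in\mathcal G$ with $z^*\in B_R$ satisfies:*

$$p_X(x^*)\ \ge\ \frac{V_d}{(d+1)L^d}\,\big[\gamma\alpha\,p_X(x_0)\big]^{d+1} \tag{3}$$

*(b) Every $x_0\in\mathcal G$ with $p_X(x_0)\ge\tau$ has $z^*\in B_{R_*}$.*

*Consequently, if $R\ge R_*$, then (3) holds with probability at least $1-\delta$.*

Since $C=\frac{V_d}{d+1}\big(\frac{d+1}{d+2}\big)^{d+1}$, the bound (3) exceeds (1) by a factor of at least $2e^R$. If $\mathcal X$ is finite and the decoder is continuously differentiable, then (A3) holds at every radius for a suitable $L$, in particular at $R_*$.

Mueller et al. state their theorem at the radius:

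$$R_0=\max\Big\{\sqrt{-8\log a},\ \sqrt{8-\tfrac1{4d}\log\tfrac{\gamma\delta}{8}},\ 2\Big\}$$

Theorem 2 yields that statement verbatim in each of the following cases.

- **The conclusion of their Lemma 1 holds**, meaning $\Pr(z^*\notin B_{R_0})\le\delta/2$. Part (a) and a union bound then apply. We thus cover every model for which the original argument is sound.
- **The decoder is $L$-Lipschitz on $B_{R_*+1}$**, for instance because it is globally $L$-Lipschitz.
- **$a^3\le\gamma\tau$**, since then $R_*^2\le-8\log a\le R_0^2$. Their principal experimental setting is $\log a=-10000$. For sequences of at most 30 words from a vocabulary of 5,500, the condition then holds whenever $\gamma\delta\ge e^{-29000}$.

When $R_*>R_0$, our high-probability statement requires regularity on a larger ball than theirs. The next result shows that this is necessary.

**Proposition 1.** *Let $d=2$ and $\gamma=1/20$. Fix any $a\in(0,1)$, $\beta\in(0,\delta/2]$ and $R\ge0$. There is a model on sequences of length two over a finite vocabulary that satisfies (A1.i), (A1.ii) and (A3), and in which, with probability greater than $1-\beta$, we have $z^*\notin B_R$ and (1) fails. For all sufficiently large $R$, this model admits a choice of $\tau$ with $R_*\le R+3$.*

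Taking $R=R_0$ and $\beta<1-\delta$ refutes the printed theorem and its lemma. Moreover, no radius depending only on $(\alpha,\gamma,\delta,d)$ can repair them, and Theorem 2 would be false with $R\ge R_*-3$ in place of $R\ge R_*$.

The error occurs in the original bound on $\|z^*-E(x_0)\|$. The ellipsoid $\mathcal C_{x_0}$ has squared Mahalanobis radius $K=-2\log(a|\Sigma_{z|x_0}|^{1/2})$. The condition $|\Sigma_{z|x_0}|\le1$ is used there as though it gave $K\le-2\log a$, whereas it gives the reverse. A small variance in one coordinate lengthens the ellipsoid in the others.

The last guarantee concerns outcomes. Write $y(x)=\mathbb E[Y\mid X=x]$ and assume, for some $\kappa>0$:

**(A4′)** With probability at least $1-\delta$, both $z^*\in B_R$ and $p_X(x^*)\ge\kappa$.

**(A5)** $\Pr\big(|F(E(x_0))-y(x_0)|>\epsilon_{\rm mse}\big)<\kappa$.

**(A6)** $|F(z)-F(E(D(z)))|\le\epsilon_{\rm inv}$ for all $z\in B_R$.

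Mueller et al. obtain (A4′) from their assumption (A4) and their Lemma 1. Theorem 2 supplies it directly when $R\ge R_*$, with $\kappa=V_d(\gamma\alpha\tau)^{d+1}/((d+1)L^d)$. The remainder of their argument is unaffected.

**Theorem 3** (after Mueller et al.)**.** *Under (A4′), (A5) and (A6), with probability at least $1-\delta-\kappa$:*

$$\big|\,[F(z^*)-F(E(x_0))]-[y(x^*)-y(x_0)]\,\big|\le\epsilon_{\rm inv}+2\epsilon_{\rm mse}$$

## Discussion

The likelihood guarantee rests on a single lower bound for the joint density at $(x^*,z^*)$. Our proof never uses the Gaussian form of the encoder or the optimality of $z^*$. It applies to any feasible $z^*$ and any output at least as likely as $x_0$ under $p_D(\cdot\mid z^*)$. An approximate decoder can ensure this by keeping $x_0$ among its candidates. As in the original analysis, $p_X$ is the marginal of the generative model, so conclusions about real data depend on how well that model fits.

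# Supplementary Material

## S1. Proofs

For $x_0\in\mathcal G$, put $m=\gamma\alpha\,p_X(x_0)$ and $f(z)=p_D(x^*\mid z)\,p_Z(z)$. Then:

$$p_Z(z^*)\ \ge\ f(z^*)\ \ge\ p_D(x_0\mid z^*)\,p_Z(z^*)\ =\ p(z^*\mid x_0)\,p_X(x_0)\ \ge\ m \tag{4}$$

The steps use, in order, $p_D\le1$, the choice of $x^*$, Bayes' rule, and $z^*\in\mathcal C_{x_0}$ with $x_0\in\mathcal G$.

**Proof of Theorem 1.**

With probability at least $1-\delta$, we have both $x_0\in\mathcal G$ and the inequality in (A2). Then (4) gives $m\le f(z^*)=p(z^*\mid x^*)\,p_X(x^*)\le\eta\,p_X(x^*)$. □

**Proof of Theorem 2.**

(a) Both $p_Z(z)$ and $\|\nabla p_Z(z)\|=\|z\|\,p_Z(z)$ are at most $(2\pi)^{-d/2}<\frac12$. As $0\le p_D\le1$, the product $f$ is Lipschitz on $B_{R+1}$ with constant $\frac L2+\frac12\le L$. By (4), $m/L\le1$, so the ball of radius $m/L$ about $z^*$ lies in $B_{R+1}$. Since $f(z^*)\ge m$, the graph of $f$ lies above the cone of height $m$ over this ball:

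$$p_X(x^*)=\int f\ \ge\int_{\|z-z^*\|\le m/L}\big(m-L\|z-z^*\|\big)\,\mathrm dz=\frac{m}{d+1}\,V_d\Big(\frac mL\Big)^{d}$$

(b) If $p_X(x_0)\ge\tau$, the two ends of (4) give $e^{-\|z^*\|^2/2}\ge a\gamma\tau$, that is, $\|z^*\|\le R_*$.

Finally, each of the conditions $x_0\in\mathcal G$ and $p_X(x_0)\ge\tau$ fails with probability at most $\delta/2$. □

**Proof of Theorem 3.**

The set $\{x:|F(E(x))-y(x)|>\epsilon_{\rm mse}\}$ has mass less than $\kappa$, so it contains no sequence of mass at least $\kappa$. Hence, with probability at least $1-\delta-\kappa$, it contains neither $x^*$ nor $x_0$, and $z^*\in B_R$. On this event, $|F(z^*)-y(x^*)|\le\epsilon_{\rm inv}+\epsilon_{\rm mse}$ and $|F(E(x_0))-y(x_0)|\le\epsilon_{\rm mse}$. The triangle inequality gives the result. □

**Proof of Proposition 1.**

The preceding proofs do not depend on this construction. It suffices to treat large $R$, because decreasing $R$ weakens (A3) and strengthens (1), and we will verify (A1.ii) at every radius.

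Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $g(v)=e^{-v^2/2}$. Set $t=R+2$ and $s=g(t)/a$. For large $R$, we have $s<1$ and $\Phi(t)>1-\beta/2$. Put $n=\sqrt{s^{-2}-1}$. Write $z=(u,v)$ and take the outcome to be $F(z)=u$. The first symbol will record $v$ precisely, which stretches the search region out to $u=t$. The second will take a very rare value there.

*First symbol.* The smooth function $\theta(v)=\sum_{j\in\mathbb Z}g(v-j)$ satisfies:

$$1<2g(1)\le\theta\le2\sum_{k\ge0}g(k)<4$$

For $i\in\mathbb Z$, define $w_i(v)=g(nv-i)/\theta(nv)$ and $P_i=\int w_i\varphi$. Let $\psi_i$ be the $N(\mu_i,s^2)$ density, where $\mu_i=ns^2i$. Completing the square gives $\varphi(v)\,g(nv-i)=s\,g(si)\,\psi_i(v)$, and hence:

$$\tfrac14 s\,g(si)\le P_i\le s\,g(si),\qquad w_i\varphi\ge\tfrac14P_i\psi_i \tag{5}$$

Choose $A>0$, depending only on $\beta$, with $2\int_A^\infty g\le\beta/2$, and let $N=\lceil A/s\rceil$. Merge all indices $|i|>N$ into one symbol $\star$, with $w_\star=1-\sum_{|i|\le N}w_i$ and $P_\star=\int w_\star\varphi$. Since $A\le sN\le A+1$, (5) implies:

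$$P_\star\le2\int_{sN}^\infty g\le\beta/2,\qquad P_i\ge\tfrac14s\,g(A+1)\quad\text{for }|i|\le N$$

*Second symbol.* For a parameter $M>0$ and $b\in\{-1,0,1\}$, define:

$$r_{\pm1}(u)=\frac{e^{\pm M(u-t)}}{e+2\cosh (M(u-t))},\qquad r_0(u)=\frac{e}{e+2\cosh (M(u-t))},\qquad Q_b=\int r_b\varphi$$

Then $r_{-1}(u)\ge1/(e+2)>1/5$ for $u\le t$, while $r_0$ is strictly the largest of the three at $u=t$. By dominated convergence, $Q_0\to0$ and $Q_{-1}\to\Phi(t)$ as $M\to\infty$. We consider only $M$ large enough that $Q_{-1}>1-\beta/2$.

*The model.* Let $p_D((i,b)\mid z)=w_i(v)\,r_b(u)$, so that $p_X(i,b)=P_iQ_b$. Let $q_E(z\mid(i,b))$ equal $\varphi(u)\,\psi_i(v)$ for $|i|\le N$, and $p_Z(z)$ for $i=\star$. The set $\mathcal H=\{(i,-1):|i|\le N\}$ has probability greater than $1-\beta$. Each of its elements has mass at least $\tau=s\,g(A+1)/8$, which is therefore a valid choice in (2). For $x_0=(i,-1)\in\mathcal H$:

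$$\mathcal C_{x_0}=\big\{(u,v):u^2+(v-\mu_i)^2/s^2\le t^2\big\}$$

Thus $z^*=(t,\mu_i)\notin B_R$. The second symbol of $x^*$ is $0$, so $p_X(x^*)\le Q_0$.

*Verification of (A1).* For $x_0=(i,-1)\in\mathcal H$ and $z\in\mathcal C_{x_0}$, we have $u\le t$, so (5) yields:

$$p(z\mid x_0)=\frac{r_{-1}(u)\varphi(u)}{Q_{-1}}\cdot\frac{w_i(v)\varphi(v)}{P_i}\ \ge\ \frac1{20}\,q_E(z\mid x_0)$$

This proves (A1.i). Summing the last inequality of (5) over $|i|\le N$ gives $q_Z\le4p_Z+P_\star p_Z\le5p_Z$, which proves (A1.ii) at every radius.

*Verification of (A3).* On $B_{R+1}$ we have $u-t\le-1$. From $r_b'=M\sum_{c}(b-c)\,r_br_c$, we obtain:

$$|r_b'|\le2M\,r_b(1-r_b)\le2M(1-r_{-1})\le2(e+1)Me^{-M}<3$$

The finitely many smooth functions $w_{-N},\dots,w_N,w_\star$ share a Lipschitz constant $L_w$ on $[-R-1,R+1]$. Hence (A3) holds with $L=L_w+3$, which does not depend on $M$.

*Conclusion.* On $\mathcal H$, the right side of (1) is at least $Ce^{-R}L^{-2}(\gamma\alpha\tau)^3$, a positive number independent of $M$. The left side is at most $Q_0$, which tends to $0$. For large $M$, (1) therefore fails throughout $\mathcal H$. Finally:

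$$R_*^2=-2\log(a\gamma\tau)=t^2+(A+1)^2+2\log160$$

Since $A$ does not depend on $R$, we have $R_*\le t+1=R+3$ for all sufficiently large $R$. □
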